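\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Solvability of Equilibrium Riccati Equations\\ with Monotone Weights: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Closed-loop equilibria of time-inconsistent stochastic linear-quadratic control problems are obtained from a non-local matrix equation, the equilibrium Riccati equation (ERE). Suppose that the system coefficients are bounded and measurable, and that the weighting matrices are continuous, positive semi-definite, and nondecreasing in the initial time, with a uniformly positive definite control weight. Then the ERE is known to have a unique continuous positive semi-definite solution on any finite horizon. Yong established well-posedness by means of multi-person differential games. Ma and Wang gave a second proof, which treats smooth data interval by interval and then mollifies. We give a short proof that works with the given data on the whole horizon. The a priori bound comes from a linear comparison and a telescoping sum. This bound survives when the equation is slowed down by a scalar cut-off, so one application of the contraction principle gives existence and uniqueness. It also gives an explicit Picard sequence that converges at a factorial rate on the whole domain.

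\section{Introduction}\label{sec:intro}

In a time-inconsistent stochastic linear-quadratic (SLQ, for short) control problem, the way future costs are weighed changes with the time at which they are evaluated. The basic model has the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=[A(s)X(s)+B(s)u(s)]ds+[C(s)X(s)+D(s)u(s)]dW(s),\quad s\in[t,T],\\
&X(t)=x,
\end{aligned}\right.
\end{equation}
and the cost functional
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u(\cdot))=\dbE_t\Big[&\int_t^T\big(\langle Q(t,s)X(s),X(s)\rangle+\langle R(t,s)u(s),u(s)\rangle\big)ds\\
&+\langle G(t)X(T),X(T)\rangle\Big].
\end{aligned}
\end{equation}
Here $T>0$ is finite, the state and the control take values in $\dbR^n$ and $\dbR^m$, $W(\cdot)$ is a scalar Brownian motion, and $\dbE_t$ is the expectation given the information at time $t$. All coefficients and weights are deterministic.

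Since the weights depend on $t$, a control that minimizes \eqref{cost} today need not do so tomorrow. In the spirit of Strotz \cite{Strotz}, one looks instead for a \emph{closed-loop equilibrium strategy}. This is a feedback $u=\Theta X$ such that no deviation on a short interval $[t,t+\varepsilon]$ lowers the cost seen at time $t$, to first order in $\varepsilon$. Its construction reduces (see \cite{Yong2017,LuMa}) to finding a bounded positive semi-definite solution of the \emph{equilibrium Riccati equation} (ERE, for short)
\begin{equation}\label{ERE}
\left\{\begin{aligned}
&\partial_sP(t,s)+P(t,s)A_\Theta(s)+A_\Theta(s)^\top P(t,s)+C_\Theta(s)^\top P(t,s)C_\Theta(s)\\
&\qquad+Q(t,s)+\Theta(s)^\top R(t,s)\Theta(s)=0,\quad 0\le t\le s\le T,\\
&P(t,T)=G(t),\quad 0\le t\le T,
\end{aligned}\right.
\end{equation}
in which $A_\Theta=A+B\Theta$, $C_\Theta=C+D\Theta$, and the strategy is
\begin{equation}\label{Theta}
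\Theta(s)=-[R(s,s)+D(s)^\top P(s,s)D(s)]^{-1}[B(s)^\top P(s,s)+D(s)^\top P(s,s)C(s)].
\end{equation}
The equations for different $t$ are coupled through the diagonal value $P(s,s)$. They are in general superlinear, so the main issue is to exclude blow-up.

We work under the conditions (H1)--(H3) of Section \ref{sec:pre}: $A,B,C,D$ are bounded and measurable, and $Q,R,G$ are continuous and nondecreasing in $t$, with $Q,G\ge0$ and $R\ge\delta I$ for some $\delta>0$. We know of two methods that prove the global well-posedness of \eqref{ERE} under conditions of this kind.

\medskip
$\bullet$ Yong \cite{Yong2017}, to whom the result is due, attaches a differential game to each partition of $[0,T]$. He solves a classical SLQ problem for each player, bounds the resulting matrices uniformly, and proves that they converge as the partition is refined.

\medskip
$\bullet$ Ma and Wang \cite{MaWang} convert \eqref{ERE} into an integral equation for $P(t,t)$ coupled with a stochastic differential equation. For smooth data they bound $P(t,t)$ by differentiating it, construct a solution near $T$, and extend it backwards in small steps. General data are reached by a mollification that preserves monotonicity, together with a stability estimate.

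\medskip
Both methods solve a family of approximating problems and then pass to the limit. We show that one fixed point problem is enough. Under (H1)--(H3), Theorem \ref{thm:main} gives existence, uniqueness, the a priori bound of \cite{MaWang} with the same constant, and a Picard sequence that converges on the whole domain. The argument has three parts.

\medskip
(i) Once $\Theta$ is fixed, all the functions $P(t,\cdot)$ solve linear equations with the same homogeneous part. Monotonicity of the weights therefore passes to the solution: $0\le P(t,s)\le P(r,s)$ for $t\le r\le s$.

\medskip
(ii) In particular, $P(t,t)-P(r,r)\le P(t,t)-P(t,r)$. The right side is an increment in the second variable, which the equation supplies. Adding up these increments bounds the diagonal, with no derivative in $t$ (Proposition \ref{prop:apriori}).

\medskip
(iii) Parts (i) and (ii) still work if the expression for $\partial_sP$ is multiplied by any factor $\rho(s)\in[0,1]$. We choose a factor that vanishes when $P(\cdot,s)$ is large. The resulting equation is globally Lipschitz (Lemma \ref{lem:Gamma}), and the bound shows that $\rho\equiv1$ along its solution.

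\medskip
Section \ref{sec:lit} discusses related work and the origin of the ingredients. Section \ref{sec:pre} contains the assumptions and two elementary lemmas. The a priori estimate is proved in Section \ref{sec:apriori}, and well-posedness in Section \ref{sec:well}. Apart from basic facts on matrices and linear ODEs, the proofs use only dominated convergence, Gr\"onwall's inequality, and the contraction principle.

\subsection{Literature review and sources of the argument}\label{sec:lit}

For the general theory of equilibria in continuous time, see Bj\"ork, Khapko, and Murgoci \cite{BKM}. Open-loop equilibria of SLQ problems were studied by Hu, Jin, and Zhou \cite{HJZ}. Dou and L\"u \cite{DouLu} carried Yong's method over to stochastic evolution equations. Cai, Chen, Peng, and Wei \cite{Cai} solved the Riccati equation of the deterministic problem with $C^1$ weights by local contraction and extension. L\"u, Ma, and Wang \cite{LMW1} extended the scheme of \cite{MaWang} (differentiation, local-to-global iteration, and mollification) to forward-backward systems. In \cite{LMW2} they used a priori bounds and continuation for an ERE arising in Stackelberg games. Equations for time-invariant equilibria on sub-infinite and infinite horizons are treated with topological fixed point theorems in \cite{CLouW,CLiW}. We do not consider these variants.

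Several of our ingredients come from earlier work. Lemma \ref{lem:Lyap} is the classical positivity property of Lyapunov equations; see Yong and Zhou \cite[Chapter 6, Lemma 7.3]{YongZhou}. The order relation in (i) is a continuous-time counterpart of the comparison between successive players in \cite{Yong2017}. The fact behind it, that the dynamics under a fixed strategy do not depend on the evaluation time, is also exploited for equilibrium HJB equations in \cite{LMW3}. The idea of bounding the diagonal by discarding a nonpositive square and applying Gr\"onwall's inequality is that of \cite[Proposition 3.1]{MaWang}. Cutting off a vector field is a standard device, and a truncation removed by a priori bounds is used for a different Riccati system in \cite{HJZ}. For a fixed point argument for globally Lipschitz equations with diagonal terms, see Hamaguchi \cite{Hamaguchi}.

What we add is the derivative-free estimate in (ii) and its compatibility with the cut-off in (iii). The first removes the need for smooth approximations, and the second removes the passage from local to global solutions.

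\section{Preliminary}\label{sec:pre}

We write $\dbS^n$ for the real symmetric $n\times n$ matrices and $\dbS^n_+$ for the positive semi-definite ones. The norm $|\cdot|$ may be read throughout as the spectral norm, or throughout as the Frobenius norm. Both are submultiplicative and invariant under transposition, and both satisfy
\begin{equation}\label{norm}
0\le U\le V\quad\Longrightarrow\quad |U|\le|V|.
\end{equation}
For $V\in\dbS^n$, let $V^+$ be the matrix obtained by replacing the negative eigenvalues of $V$ by zero. The map $V\mapsto V^+$ is Lipschitz, being the nearest-point projection onto the closed convex set $\dbS^n_+$ in the Frobenius norm.

Let $\Delta=\{(t,s):0\le t\le s\le T\}$, and let $\cX=C(\Delta;\dbS^n)$ be the Banach space with the maximum norm $\|\cdot\|$. For $P\in\cX$, put
\[
\|P\|_s=\max_{0\le t\le s}|P(t,s)|=\max_{0\le\lambda\le1}|P(\lambda s,s)|,\qquad s\in[0,T].
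\]
The last expression shows that $\|P\|_s$ is continuous in $s$.

Our assumptions are the weakest ones considered in \cite{MaWang}, where the first is called (H1)$^*$.

\medskip
\noindent\textbf{(H1)} $A,C\in L^\infty(0,T;\dbR^{n\times n})$ and $B,D\in L^\infty(0,T;\dbR^{n\times m})$. The functions $G:[0,T]\to\dbS^n$, $Q:\Delta\to\dbS^n$, and $R:\Delta\to\dbS^m$ are continuous.

\medskip
\noindent\textbf{(H2)} For some $\delta>0$ and all $(t,s)\in\Delta$,
\[
Q(t,s)\ge0,\qquad R(t,s)\ge\delta I,\qquad G(t)\ge0.
\]

\noindent\textbf{(H3)} Whenever $0\le t\le r\le s\le T$,
\[
Q(t,s)\le Q(r,s),\qquad R(t,s)\le R(r,s),\qquad G(t)\le G(r).
\]

We fix bounded Borel representatives of $A,B,C,D$. We also fix any matrices $\widehat Q,\widehat G\in\dbS^n$ with $Q(t,s)\le\widehat Q$ and $G(t)\le\widehat G$ on $\Delta$; these exist by continuity. Set
\begin{equation}\label{M}
M=\big(|\widehat G|+T|\widehat Q|\big)\exp\Big(\int_0^T\big(2|A(s)|+|C(s)|^2\big)ds\Big).
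\end{equation}

The nonlinearity of \eqref{ERE} can be extended to every $P\in\cX$ by defining
\begin{align*}
\Theta_P(s)&=-[R(s,s)+D(s)^\top P(s,s)^+D(s)]^{-1}[B(s)^\top P(s,s)+D(s)^\top P(s,s)C(s)],\\
F_P(t,s)&=P(t,s)A_{\Theta_P}(s)+A_{\Theta_P}(s)^\top P(t,s)+C_{\Theta_P}(s)^\top P(t,s)C_{\Theta_P}(s)\\
&\qquad+Q(t,s)+\Theta_P(s)^\top R(t,s)\Theta_P(s).
\end{align*}
The matrix being inverted is at least $\delta I$, so $\Theta_P$ and $F_P$ are bounded and measurable. For each fixed $s$, the function $F_P(\cdot,s)$ is continuous on $[0,s]$, because $t$ enters only through $P$, $Q$, and $R$.

A \emph{solution} of the ERE is a function $P\in C(\Delta;\dbS^n_+)$ such that, for every $t$, $P(t,\cdot)$ is absolutely continuous, takes the value $G(t)$ at $T$, and satisfies the differential equation in \eqref{ERE} almost everywhere. When $P\ge0$, the function $\Theta_P$ coincides with \eqref{Theta}. Hence the solutions are exactly the $P\in\cX$ with $P\ge0$ and
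\begin{equation}\label{ERE-int}
P(t,s)=G(t)+\int_s^TF_P(t,r)dr,\qquad(t,s)\in\Delta.
\end{equation}

The first lemma is classical. We include a proof for completeness.

\begin{lemma}\label{lem:Lyap}
Let $\cA,\cC\in L^\infty(a,T;\dbR^{n\times n})$, and let $Y:[a,T]\to\dbS^n$ be absolutely continuous with
\[
\dot Y+Y\cA+\cA^\top Y+\cC^\top Y\cC\le0\quad\text{a.e.},\qquad Y(T)\ge0.
\]
Then $Y\ge0$ on $[a,T]$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the invertible matrix function given by $\dot\Phi=\cA\Phi$, $\Phi(a)=I$. Put $Z=\Phi^\top Y\Phi$ and $E=\Phi^{-1}\cC\Phi$. Then $\dot Z\le-E^\top ZE$ a.e.\ and $Z(T)\ge0$. With $z(s)=\max\{0,-\lambda_{\min}(Z(s))\}$ we have $Z\ge-zI$, and therefore
\[
Z(s)\ge\int_s^TE(r)^\top Z(r)E(r)dr\ge-\Big(\int_s^T|E(r)|^2z(r)dr\Big)I.
\]
Thus $z(s)\le\int_s^T|E(r)|^2z(r)dr$. Gr\"onwall's inequality gives $z\equiv0$, so $Z\ge0$ and $Y\ge0$.
\end{proof}

The second lemma records the two algebraic properties of $F_P$ that we need.

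\begin{lemma}\label{lem:F}
Let {\rm(H1)--(H2)} hold.
\begin{itemize}
\item[\rm(a)] For each $N>0$ there is a constant $L_N$ with the following property. If $P,\wt P\in\cX$ and $(t,s)\in\Delta$ satisfy $\|P\|_s,\|\wt P\|_s\le N$, then
\[
|F_P(t,s)|\le L_N,\qquad |\Theta_P(s)-\Theta_{\wt P}(s)|+|F_P(t,s)-F_{\wt P}(t,s)|\le L_N\|P-\wt P\|_s.
\]
\item[\rm(b)] If $P\in\cX$ and $V=P(s,s)\ge0$, then
\[
F_P(s,s)\le VA(s)+A(s)^\top V+C(s)^\top VC(s)+Q(s,s).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Inversion is bounded and Lipschitz on $\{\Sigma\in\dbS^m:\Sigma\ge\delta I\}$, since $\Sigma_1^{-1}-\Sigma_2^{-1}=\Sigma_1^{-1}(\Sigma_2-\Sigma_1)\Sigma_2^{-1}$. Hence $V\mapsto[R(s,s)+D(s)^\top V^+D(s)]^{-1}$ is bounded and Lipschitz, uniformly in $s$. The entries of $\Theta_P(s)$ and $F_P(t,s)$ are polynomials in the entries of this inverse at $V=P(s,s)$, of $P(s,s)$, of $P(t,s)$, and of the bounded data. Polynomials are bounded and Lipschitz on bounded sets, which gives (a).

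(b) Omitting the time arguments, put $\Sigma=R+D^\top VD$ and $S=B^\top V+D^\top VC$, so that $\Theta_P=-\Sigma^{-1}S$. Then
\[
F_P(s,s)-(VA+A^\top V+C^\top VC+Q)=S^\top\Theta_P+\Theta_P^\top S+\Theta_P^\top\Sigma\Theta_P=-S^\top\Sigma^{-1}S\le0.\qedhere
\]
\end{proof}

\section{A priori estimates}\label{sec:apriori}

We prove the estimate for \eqref{ERE-int} with an additional scalar factor $\rho$. The ERE corresponds to $\rho\equiv1$. Note that $P$ is not assumed to be positive semi-definite.

\begin{proposition}\label{prop:apriori}
Let {\rm(H1)--(H3)} hold, and let $\rho:[0,T]\to[0,1]$ be measurable. If $P\in\cX$ satisfies
\begin{equation}\label{ERE-rho}
P(t,s)=G(t)+\int_s^T\rho(r)F_P(t,r)dr,\qquad(t,s)\in\Delta,
\end{equation}
then
\begin{equation}\label{order}
0\le P(t,s)\le P(r,s),\qquad0\le t\le r\le s\le T,
\end{equation}
and $\|P\|\le M$, where $M$ is given by \eqref{M}.
\end{proposition}

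\begin{proof}
\textbf{Step 1.} We first prove \eqref{order}. Write $\Theta=\Theta_P$, $\cA=\rho A_\Theta$, and $\cC=\sqrt\rho\,C_\Theta$. These are bounded functions of $s$ alone. By \eqref{ERE-rho}, for each $t$ the function $Y=P(t,\cdot)$ satisfies
\[
\dot Y+Y\cA+\cA^\top Y+\cC^\top Y\cC=-\rho\,\big[Q(t,\cdot)+\Theta^\top R(t,\cdot)\Theta\big]\quad\text{a.e. on }[t,T],\qquad Y(T)=G(t).
\]
By (H2), Lemma \ref{lem:Lyap} applies to $P(t,\cdot)$ on $[t,T]$. By (H3) and linearity, it also applies to $P(r,\cdot)-P(t,\cdot)$ on $[r,T]$ for $t\le r$. This gives both inequalities in \eqref{order}.

\medskip
\textbf{Step 2.} We now bound the diagonal $V(t)=P(t,t)$. For $a\le b$, \eqref{order} gives $P(a,b)\le V(b)$, and so by \eqref{ERE-rho},
\begin{equation}\label{one-step}
V(a)-V(b)\le P(a,a)-P(a,b)=\int_a^b\rho(s)F_P(a,s)ds.
\end{equation}
Fix $t<T$ and divide $[t,T]$ into $k$ equal intervals. Let $\pi_k(s)$ be the largest division point not exceeding $s$. Adding \eqref{one-step} over these intervals yields
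\[
V(t)\le G(T)+\int_t^T\rho(s)F_P(\pi_k(s),s)ds.
\]
Recall that $F_P$ is bounded, and continuous in its first variable. Letting $k\to\infty$ by dominated convergence and then using Lemma \ref{lem:F}(b), we get
\begin{align*}
0\le V(t)&\le G(T)+\int_t^T\rho(s)F_P(s,s)ds\\
&\le\widehat G+\int_t^T\rho(s)\big[V(s)A(s)+A(s)^\top V(s)+C(s)^\top V(s)C(s)+\widehat Q\big]ds.
\end{align*}
By \eqref{norm} and $0\le\rho\le1$, it follows that
\[
|V(t)|\le|\widehat G|+T|\widehat Q|+\int_t^T\big(2|A(s)|+|C(s)|^2\big)|V(s)|ds.
\]
Gr\"onwall's inequality gives $|V|\le M$ on $[0,T]$. Finally, $0\le P(t,s)\le V(s)$ by \eqref{order}, so $\|P\|\le M$.
\end{proof}

\section{Well-posedness of the ERE}\label{sec:well}

\subsection{The truncated equation}

For $P\in\cX$, define the continuous cut-off
\[
\rho_P(s)=\min\big\{1,\max\{0,\,M+1-\|P\|_s\}\big\},\qquad s\in[0,T].
\]
It equals $1$ when $\|P\|_s\le M$ and vanishes when $\|P\|_s\ge M+1$. Moreover, $|\rho_P(s)-\rho_{\wt P}(s)|\le\|P-\wt P\|_s$. Set
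\begin{equation}\label{Gamma}
\Gamma[P](t,s)=G(t)+\int_s^T\rho_P(r)F_P(t,r)dr,\qquad(t,s)\in\Delta,
\end{equation}
and let $L=2L_{M+1}$, with $L_{M+1}$ taken from Lemma \ref{lem:F}(a).

\begin{lemma}\label{lem:Gamma}
Let {\rm(H1)--(H2)} hold. Then $\Gamma$ maps $\cX$ into itself, and its iterates satisfy
\begin{equation}\label{iterates}
\|\Gamma^k[P]-\Gamma^k[\wt P]\|\le\frac{(LT)^k}{k!}\|P-\wt P\|,\qquad P,\wt P\in\cX,\quad k\ge0.
\end{equation}
In particular, $\Gamma$ has exactly one fixed point in $\cX$.
\end{lemma}

\begin{proof}
The integral in \eqref{Gamma} equals $\int_0^T\mathbf 1_{\{r>s\}}\rho_P(r)F_P(\min\{t,r\},r)dr$. This integrand is symmetric and bounded, and it is continuous at $(t,s)$ for every $r\ne s$. Hence $\Gamma[P]\in\cX$ by dominated convergence.

Next we claim that
\begin{equation}\label{Lip}
|\rho_P(r)F_P(t,r)-\rho_{\wt P}(r)F_{\wt P}(t,r)|\le L\|P-\wt P\|_r,\qquad(t,r)\in\Delta.
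\end{equation}
Fix $(t,r)$. By symmetry we may assume $\|P\|_r\le\|\wt P\|_r$. We may also assume $\|P\|_r\le M+1$, since otherwise both cut-offs vanish. Write the difference as
\[
(\rho_P-\rho_{\wt P})F_P+\rho_{\wt P}(F_P-F_{\wt P}).
\]
The second term is zero unless $\|\wt P\|_r\le M+1$. Thus, by Lemma \ref{lem:F}(a), each term has norm at most $L_{M+1}\|P-\wt P\|_r$. This proves \eqref{Lip}.

Integrating \eqref{Lip} and maximizing over $t\in[0,s]$, we obtain
\[
\|\Gamma[P]-\Gamma[\wt P]\|_s\le L\int_s^T\|P-\wt P\|_r\,dr.
\]
By induction, $\|\Gamma^k[P]-\Gamma^k[\wt P]\|_s\le\frac{L^k(T-s)^k}{k!}\|P-\wt P\|$, which gives \eqref{iterates}. For large $k$, the map $\Gamma^k$ is therefore a contraction on $\cX$. Its unique fixed point is also the unique fixed point of $\Gamma$.
\end{proof}

\subsection{Global solvability}

\begin{theorem}\label{thm:main}
Let {\rm(H1)--(H3)} hold. Then the ERE \eqref{ERE} has a unique solution $P\in C(\Delta;\dbS^n_+)$. Moreover:
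\begin{itemize}
\item[\rm(a)] $P$ satisfies \eqref{order} and $\|P\|\le M$.
\item[\rm(b)] The function $\Theta$ in \eqref{Theta} belongs to $L^\infty(0,T;\dbR^{m\times n})$, with
\[
|\Theta(s)|\le\delta^{-1}\big(|B(s)|+|C(s)||D(s)|\big)M.
\]
It is continuous if $B$, $C$, and $D$ are continuous.
\item[\rm(c)] The Picard sequence $P_0=0$, $P_{k+1}=\Gamma[P_k]$ satisfies
\[
\|P_k-P\|\le M\frac{(LT)^k}{k!},\qquad\sup_{s\in[0,T]}|\Theta_{P_k}(s)-\Theta(s)|\le K\frac{(LT)^k}{k!},\qquad k\ge0,
\]
with a constant $K$ independent of $k$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Existence.} Let $P$ be the fixed point of $\Gamma$. It satisfies \eqref{ERE-rho} with $\rho=\rho_P$, so Proposition \ref{prop:apriori} gives (a). In particular, $P\ge0$ and $\rho_P\equiv1$. Hence $P$ satisfies \eqref{ERE-int} and solves the ERE.

\emph{Uniqueness.} Any solution $\wt P$ satisfies \eqref{ERE-rho} with $\rho\equiv1$, so $\|\wt P\|\le M$ by Proposition \ref{prop:apriori}. Then $\rho_{\wt P}\equiv1$, and $\wt P$ is a fixed point of $\Gamma$. Thus $\wt P=P$.

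Part (b) follows from \eqref{Theta}, part (a), and $R(s,s)+D(s)^\top P(s,s)D(s)\ge\delta I$. The first estimate in (c) is \eqref{iterates} for the pair $P$ and $0$. It shows that $\|P_k\|\le N:=M(1+e^{LT})+1$ for all $k$. The second estimate then follows from Lemma \ref{lem:F}(a), with $K=ML_N$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains the global result for smooth data \cite[Theorem 4.2]{MaWang}, its extension to non-smooth data \cite[Proposition 5.1]{MaWang}, and the bound on $P(t,t)$ in \cite[Proposition 3.1]{MaWang}. Applied on $[T-\kappa,T]$ in place of $[0,T]$, it gives the local result \cite[Theorem 4.1]{MaWang} for every $\kappa\in(0,T]$. Non-smooth data need no separate treatment here, because neither the weights nor the diagonal $P(t,t)$ were differentiated.
\end{remark}

\begin{remark}
The iteration in \cite{MaWang} is run on successive short intervals, and each step involves a linear stochastic differential equation. The iteration in (c) is run once on all of $\Delta$, and each step is the explicit integral \eqref{Gamma}. The constant $L$ depends on $M$ and may be large, so the error bound can be poor for small $k$.
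\end{remark}

\end{document}
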